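\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}

\title{A Short Stability Proof for Discrete Adaptive Control Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive control allocator shares a commanded effort among redundant actuators of unknown effectiveness. This paper gives a short, self-contained proof of the main theorem of Tohidi and Yildiz on their discrete allocator: for constant positive effectiveness, a stable reference model and a bounded command, all allocator signals are bounded and the model following error tends to zero. Along each eigenvector of one symmetric matrix, the update law becomes a vector recursion, which is settled by expanding a single square. No ideal parameter matrix, trace calculation or external stability theorem is needed. The proof also avoids a division by a zero eigenvalue in the original argument. Two examples show that two intermediate claims of that argument, which are not part of the theorem, fail in general.
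\end{abstract}

\section{Introduction}

Vehicles often carry more actuators than there are forces and moments to control, and a control allocator decides what each actuator contributes. Allocators may be built on a pseudo-inverse \cite{Alw08}, on an optimization problem \cite{Bod02} or on a dynamic update \cite{TjoJoh08,TohYil20}. These approaches are reviewed in \cite{JohFos13}.

When actuators lose an unknown part of their effectiveness, the allocator has to adapt. Tohidi and Yildiz \cite{TohYil21}, building on the continuous-time design of \cite{TohYil20}, gave an adaptive allocator for sampled-data systems. Their main result, \cite[Theorem 2]{TohYil21}, concerns constant positive effectiveness, a stable reference model and a bounded command. It states that the allocator signals are bounded and that the model following error vanishes, with no excitation condition.

Matrix update laws of this kind are usually analyzed by choosing an ideal parameter matrix and measuring the distance to it with a trace. An unweighted trace suffices when no unknown gain multiplies the parameter error \cite[Proposition 2]{FisAnn22}. Otherwise the unknown gain is built into the trace as a weight \cite{Tao03}. The proof in \cite{TohYil21}, which is the only proof of the theorem known to us, is of the second type. Redundancy makes this route awkward, because the ideal parameter is not unique and part of the parameter error never affects the delivered effort.

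This paper proves the theorem, at its full strength, by decoupling the update law. Let $B$ be the allocation matrix and $\Lambda$ the effectiveness matrix. Each eigenvector of $B\Lambda B^T$ yields a vector that obeys a recursion of its own, in which all of the uncertainty is one positive number. A single scalar inequality then gives both boundedness and convergence. That inequality is the classical one for the normalized gradient algorithm \cite{GRC80,GooSin84}, and it is derived here in one line. Working along eigenvectors is also a familiar device in adaptive filtering, where it is applied to the correlation matrix of the regressor \cite{WidSte85}. Treating the algebraic error first and the error dynamics afterwards follows \cite{KudNar74,FisAnn22}. Our contribution is the reduction of the over-actuated problem to the scalar inequality.

Section \ref{sec:not} fixes the notation and Section \ref{sec:prob} states the problem. The allocator and the proof are in Section \ref{sec:main}. The next two sections are not needed for the proof: Section \ref{sec:ctrl} shows that a stabilizing linear state feedback keeps the command bounded, and Section \ref{sec:ex} gives two examples. Section \ref{sec:sum} concludes. All comments on \cite{TohYil21} refer to its arXiv version.

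\section{NOTATIONS}\label{sec:not}

Signals are real sequences indexed by $k=0,1,2,\dots$, and limits are taken as $k\to\infty$. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $I_r$ for the $r\times r$ identity, and $\lambda_{\min}$, $\lambda_{\max}$ for the extreme eigenvalues of a symmetric matrix. A square matrix is \emph{stable} if all its eigenvalues have modulus less than one. Two facts of linear algebra are used: a real symmetric matrix has a basis of real eigenvectors, and a stable matrix $F$ satisfies $\sum_{j\ge0}\|F^j\|<\infty$.

\section{PROBLEM STATEMENT}\label{sec:prob}

The plant studied in \cite{TohYil21} is
\begin{equation}\label{eq:plant}
x(k+1)=Ax(k)+B_vB\Lambda u(k),
\end{equation}
with state $x\in\mathbb{R}^n$ and actuator input $u\in\mathbb{R}^m$. Here $B_v\in\mathbb{R}^{n\times r}$, and the known matrix $B\in\mathbb{R}^{r\times m}$ has rank $r<m$. The unknown matrix $\Lambda$ is constant and diagonal, with diagonal entries in $(0,1]$. A controller supplies a command $v(k)\in\mathbb{R}^r$, and the allocator must choose $u(k)$ so that the allocation error
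\begin{equation}\label{eq:d}
d(k)=B\Lambda u(k)-v(k)
\end{equation}
tends to zero. The delivered effort $B\Lambda u(k)$ is measured.

\begin{rem}
Boundedness of $v$ is a standing hypothesis in \cite[Section 3]{TohYil21}, and the signals in its main theorem are those of the allocator. The plant state cannot be bounded under this hypothesis alone, as $A=2I_n$, $v=0$ shows. It is treated in Section \ref{sec:ctrl}.
\end{rem}

\section{DISCRETE ADAPTIVE CONTROL ALLOCATION}\label{sec:main}

The allocator of \cite{TohYil21} has an adaptive parameter $\theta_v\in\mathbb{R}^{r\times m}$, a filter state $\xi\in\mathbb{R}^r$ and a reference state $\xi_m\in\mathbb{R}^r$:
\begin{equation}\label{eq:alloc}
u(k)=\theta_v^T(k)v(k),\qquad
\xi(k+1)=A_m\xi(k)+d(k),\qquad
\xi_m(k+1)=A_m\xi_m(k).
\end{equation}
The model following error $e=\xi-\xi_m$ therefore satisfies
\begin{equation}\label{eq:e}
e(k+1)=A_me(k)+d(k).
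\end{equation}
In \cite{TohYil21} the same input $d$ is written as $B\Lambda\tilde\theta_v^Tv$, where $\tilde\theta_v=\theta_v-\theta_v^*$ and $\theta_v^*=(B\Lambda^2B^T)^{-1}B\Lambda$. We do not need this form. Since $\theta_v^*$ is constant, $\tilde\theta_v$ is bounded whenever $\theta_v$ is.

\begin{assumption}\label{as:1}
The matrix $A_m$ is stable.
\end{assumption}

This is equivalent to \cite[Assumption 1]{TohYil21}. That assumption allows simple Jordan blocks on the unit circle, but only for uncontrollable modes of $(A_m,B\Lambda)$. There are no such modes, because $B\Lambda$ has rank $r$.

We first recall a standard property of stable systems.

\begin{thm}\label{thm:lin}
If $F$ is stable and $w(k)\to0$, then every solution of $\chi(k+1)=F\chi(k)+w(k)$ tends to zero.
\end{thm}

\begin{proof}
We have $\chi(k)=F^k\chi(0)+\sum_{j=0}^{k-1}F^jw(k-1-j)$, and $F^k\to0$. For fixed $j$, the $j$th summand tends to zero. Its norm is at most $\|F^j\|\sup_i\|w(i)\|$, which is summable in $j$. Hence the sum tends to zero by dominated convergence.
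\end{proof}

The main theorem of \cite{TohYil21} is the case $c=\lambda_{\max}(B\Lambda B^T)$ of the following statement.

\begin{thm}\label{thm:main}
Let $B$ and $\Lambda$ be as in Section \ref{sec:prob}, let $v$ be bounded, and let Assumption \ref{as:1} hold. Take an $r\times r$ matrix $\Gamma=\Gamma^T>0$ and a constant $c\ge\lambda_{\max}(B\Lambda B^T)$, and update the parameter in \eqref{eq:alloc} by
\begin{equation}\label{eq:law}
\theta_v(k+1)=\theta_v(k)+\Gamma v(k)\epsilon^T(k)B,
\end{equation}
where
\begin{equation}\label{eq:eps}
\epsilon(k)=-\frac{d(k)}{\sigma^2(k)},\qquad
\sigma(k)=\sqrt{1+c\,v^T(k)\Gamma v(k)}.
\end{equation}
Then, for all initial conditions, the signals $\theta_v,u,\sigma,\epsilon,d,\xi,\xi_m,e$ are bounded. Moreover, $d(k)\to0$ and $e(k)\to0$.
\end{thm}

\begin{proof}
The matrix $B\Lambda B^T$ is symmetric and positive definite. Let $q$ be any of its eigenvectors, with eigenvalue $\mu\in(0,c]$, and define the vector and the scalar
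\[
y(k)=\theta_v(k)\Lambda B^Tq-q,\qquad \eta(k)=\epsilon^T(k)q.
\]
Then $v^Ty=d^Tq=-\sigma^2\eta$, where omitted time arguments equal $k$. Multiplying \eqref{eq:law} on the right by $\Lambda B^Tq$ gives
\begin{equation}\label{eq:y}
y(k+1)=y(k)+\mu\eta\,\Gamma v.
\end{equation}
Put $V=y^T\Gamma^{-1}y$. Expanding the square and using $\mu v^T\Gamma v\le\sigma^2$, we get
\begin{equation}\label{eq:key}
V(k+1)-V(k)=-2\mu\sigma^2\eta^2+\mu^2\eta^2\,v^T\Gamma v\le-\mu\sigma^2\eta^2 .
\end{equation}
Thus $V$ is nonincreasing, so $y$ is bounded. Being nonnegative, $V$ converges, so $\sigma\eta\to0$. The eigenvectors $q$ span $\mathbb{R}^r$, and therefore
\begin{equation}\label{eq:norm}
\sigma(k)\epsilon(k)\to0.
\end{equation}

By \eqref{eq:law}, $\theta_v(k)=\theta_v(0)+S(k)B$ with $S(k)=\sum_{j<k}\Gamma v(j)\epsilon^T(j)$. By \eqref{eq:y}, $S(k)q=(y(k)-y(0))/\mu$, which is bounded for every eigenvector $q$. Hence $S$ and $\theta_v$ are bounded.

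Finally, $v$ is bounded, so $u$ and $\sigma$ are bounded. As $\sigma\ge1$, \eqref{eq:norm} gives $\epsilon\to0$, and then $d=-\sigma^2\epsilon\to0$. By Theorem \ref{thm:lin}, the signals $\xi$, $\xi_m$ and $e$ tend to zero. Convergent sequences are bounded, which completes the proof.
\end{proof}

\begin{rem}\label{rem:compare}
The proof in \cite{TohYil21} uses the function $\operatorname{tr}\{\tilde\theta_v^T\Gamma^{-1}\tilde\theta_v\Lambda\}$. Its equation (23) divides by $\lambda_{\min}(\Lambda B^TB\Lambda)$, which is zero, since this $m\times m$ matrix has rank $r<m$. The step can be repaired by keeping the factor $B\Lambda$ in front of $\tilde\theta_v^Tv$. The repaired proof still constructs $\theta_v^*$, expands and cyclically rearranges matrix products under the trace, bounds a quadratic form in $B\Lambda B^T$, and quotes an input-to-state estimate to bound $e$. Above, \eqref{eq:y} and \eqref{eq:key} replace the first three of these steps, and the fourth disappears because convergence is proved first. The only added step is the bound on $S$.
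\end{rem}

\begin{rem}
The choice $c=\lambda_{\max}(BB^T)$ is always admissible, since $\Lambda\le I_m$, and it requires no knowledge of $\Lambda$. Also, the proof uses the positivity of $\Lambda$ only through $B\Lambda B^T>0$. Theorem \ref{thm:main} therefore remains true when some diagonal entries of $\Lambda$ are zero, provided that $B\Lambda$ still has rank $r$. For such total actuator failures, the trace function of Remark \ref{rem:compare} is no longer positive definite.
\end{rem}

A closed loop reference model is also considered in \cite{TohYil21}, namely
\begin{equation}\label{eq:crm}
\xi_{m1}(k+1)=A_m\xi_{m1}(k)-l\,e_1(k),\qquad e_1=\xi-\xi_{m1},
\end{equation}
with a scalar gain $l$. The corresponding result, \cite[Theorem 3]{TohYil21}, follows at once.

\begin{thm}\label{thm:crm}
Under the hypotheses of Theorem \ref{thm:main}, suppose that $A_m+lI_r$ is stable. Then $e_1$ and $\xi_{m1}$ tend to zero, and the conclusions of Theorem \ref{thm:main} continue to hold.
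\end{thm}

\begin{proof}
The reference model does not enter \eqref{eq:law}, so Theorem \ref{thm:main} applies unchanged. Since $e_1(k+1)=(A_m+lI_r)e_1(k)+d(k)$, Theorem \ref{thm:lin} gives $e_1\to0$. Then $\xi_{m1}=\xi-e_1\to0$.
\end{proof}

In \cite{TohYil21} this error equation is printed with $A_m-lI_r$, and both matrices $A_m\pm lI_r$ are required to be stable. Theorem \ref{thm:lin} then applies with either sign.

\section{CONTROLLER DESIGN}\label{sec:ctrl}

The outer loop in \cite{TohYil21} is a linear quadratic regulator with integral action. After the integrator states are appended to \eqref{eq:plant}, the loop has the form
\begin{equation}\label{eq:loop}
z(k+1)=A_zz(k)+B_zB\Lambda u(k)+w(k),\qquad v(k)=-Kz(k),
\end{equation}
where $w$ carries the reference input. Since \eqref{eq:norm} was obtained without any bound on $v$, it can be used to prove such a bound. The argument is the standard one of \cite{GRC80}; see also \cite[Theorem 1]{FisAnn22}.

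\begin{thm}\label{thm:loop}
Keep the hypotheses of Theorem \ref{thm:main}, except for the boundedness of $v$. Let $v$ be generated by \eqref{eq:loop}, with $w$ bounded and $F=A_z-B_zK$ stable. Then $z$ and $v$ are bounded, and so all conclusions of Theorem \ref{thm:main} hold.
\end{thm}

\begin{proof}
The norm $\|z\|_*=\sum_{j\ge0}\|F^jz\|$ satisfies $\|Fz\|_*=\|z\|_*-\|z\|\le\rho\|z\|_*$ for some $\rho\in[0,1)$. We have $d=-\sigma\cdot(\sigma\epsilon)$, and $\sigma$ is at most a constant times $1+\|z\|_*$. So \eqref{eq:norm} gives $\|B_zd(k)\|_*\le\gamma(k)(1+\|z(k)\|_*)$ with $\gamma(k)\to0$. From $z(k+1)=Fz(k)+B_zd(k)+w(k)$ we obtain
\[
\|z(k+1)\|_*\le(\rho+\gamma(k))\|z(k)\|_*+\gamma(k)+\|w(k)\|_*.
\]
For large $k$ the first coefficient is at most $(1+\rho)/2<1$, and the last two terms are bounded. Hence $z$ is bounded, and so is $v=-Kz$.
\end{proof}

\section{EXAMPLES}\label{sec:ex}

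The proof in \cite{TohYil21} asserts along the way that $\tilde\theta_v^Tv\to0$ and that $\theta_v$ converges. Neither assertion is in the statement of the theorem, and neither follows from its hypotheses. In both examples $c=\lambda_{\max}(B\Lambda B^T)$ and $A_m$ is any stable matrix.

\subsection{The input need not approach the pseudo-inverse solution}

Take $B=[1\ \ 1]$, $\Lambda=I_2$, $\Gamma=1$, $v(k)=1$ and $\theta_v(0)=[1\ \ 0]$. Then $d=0$, so $\theta_v$ is constant. Since $\theta_v^*=[\tfrac12\ \ \tfrac12]$, we have $\tilde\theta_v^T(k)v(k)=[\tfrac12\ \ {-\tfrac12}]^T$ for all $k$.

\subsection{The parameter need not converge}

Take any $B\in\mathbb{R}^{2\times3}$ with $BB^T=I_2$, and let $\Lambda=I_3$, $\Gamma=I_2$ and $\theta_v(0)=0$. Fix a unit vector $q$ and define $y$ as in the proof of Theorem \ref{thm:main}, so that $\mu=c=1$ and $y(0)=-q$. Given $y(k)\ne0$, let $a_k=y(k)/\|y(k)\|$, let $b_k$ be $a_k$ turned clockwise through a right angle, and choose the unit command
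\[
v(k)=s_ka_k+\sqrt{1-s_k^2}\;b_k,\qquad s_k=\frac1{k+2}.
\]
Then $\sigma^2=2$ and $\eta=-s_k\|y(k)\|/2$, so \eqref{eq:y} becomes
\[
y(k+1)=\|y(k)\|\Bigl[\bigl(1-\tfrac12s_k^2\bigr)a_k-\tfrac12s_k\sqrt{1-s_k^2}\;b_k\Bigr].
\]
Thus $\|y(k+1)\|^2=(1-\tfrac34s_k^2)\|y(k)\|^2$. Since $\sum s_k^2<\infty$, the length of $y$ decreases to a positive limit. At step $k$, the vector $y$ turns counterclockwise through the angle $\arctan\bigl(s_k\sqrt{1-s_k^2}/(2-s_k^2)\bigr)\sim1/(2k)$. These angles tend to zero and have an infinite sum, so $y$ accumulates at every point of a circle of positive radius. Hence $\theta_v$ has no limit.

\section{Summary}\label{sec:sum}

The stability theorem for the discrete adaptive allocator of \cite{TohYil21} has been proved under its original hypotheses of constant positive effectiveness, a stable reference model and a bounded command. The update law separates along the eigenvectors of $B\Lambda B^T$, and the scalar inequality \eqref{eq:key} then yields bounded parameters and a vanishing allocation error. The same proof allows a normalization computed from $B$ alone, as well as total actuator failures that preserve the rank of $B\Lambda$.

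\end{document}
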